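\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp residual estimates for Krylov subspace\\
matrix exponential evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the residual of the Arnoldi approximation to $\exp(-tA)v$ for
real, possibly nonnormal, matrices with the numerical range of $-A$ in a
compact convex set symmetric about the real axis. A Faber series estimate
is proved which does not contain $\|A\|$ and has an optimal constant. We
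then determine the largest possible residual norm up to a factor
arbitrarily close to~$4$, provided that the standard convergence factor is
below a threshold independent of the set, the time and the Krylov
dimension. The answer involves one Faber coefficient and an extremal
problem for inscribed ellipses. A consequence for residual--time
restarting is given.
\end{abstract}

\section{Introduction}
Krylov subspace approximations to $\exp(-tA)v$ are widely used for
integrating large systems of differential equations. They are commonly
stopped and restarted by monitoring the residual $r_k(t)$ with respect to
the equation $y'=-Ay$~\cite{CM97,DGK98,BGH13}. In the residual--time (RT)
restarting of Botchev and Knizhnerman~\cite{BK}, the residual alone decides
how far each cycle advances. It is therefore natural to ask how large the
residual can be.

For $\|v\|=1$, Proposition~1 of~\cite{BK} states that
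\begin{equation}\label{old}
\|r_k(t)\|\le 2h_{k+1,k}\sum_{j\ge k-1}|f_j(t)|
\le 2\|A\|\sum_{j\ge k-1}|f_j(t)|,
\end{equation}
where $f_j(t)$ are the Faber coefficients of the exponential on the
numerical range and $h_{k+1,k}$ is the last Arnoldi coefficient. This is a
counterpart of the error bound $4\sum_{j\ge k}|f_j(t)|$ of Beckermann and
Reichel~\cite{BR09}; the use of Faber series here goes back
to~\cite{K91}. Related estimates are given for ellipses in~\cite{PS}, for
rectangles in~\cite{WY}, for the $\varphi$ function in~\cite{BKT} and for
second order equations in~\cite{BKS}. In this approach an entry of a
function of the projected matrix is estimated, and $h_{k+1,k}$ is left as a
separate factor. That factor also remains if one uses the recently proved
Crouzeix inequality~\cite{Jin,LS}. The bounds of~\cite{JAK,J22} are of a
different kind: they use computed Arnoldi coefficients or Ritz values.

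In this paper $h_{k+1,k}$ and the matrix entry are estimated together.
Let $A$ be real and let the numerical range of $-A$ lie in a compact convex
set $E$, symmetric about the real axis and not a point.
Theorem~\ref{t1} states that, for all $k\ge1$ and $t>0$,
\[
\|r_k(t)\|\le\frac2t\sum_{j\ge k}j\,|f_j(t)|.
\]
For stiff symmetric problems with $k$ proportional to $\sqrt{t\|A\|}$, this
gains a factor of order $\sqrt{t\|A\|}$ over the a priori bound
in~\eqref{old}. Our main result, Theorem~\ref{t2}, gives matching upper and
lower bounds for every such $E$. Once the convergence factor~\eqref{epsk} is
below a threshold depending only on $\eta>0$, the worst-case residual norm
lies between $\frac12-\eta$ and $2+\eta$ times an explicit quantity. Hence,
in this regime, no estimate in terms of $E$, $k$ and $t$ can improve on ours
by more than a factor of about~$4$. We are not aware of an earlier matching
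lower bound for the residual on general convex sets.

Section~\ref{s2} contains the estimates, their proofs and the application
to restarting. Segments, ellipses and sectors are worked out in
Section~\ref{s3}, and Section~\ref{s4} concludes.

\section{Residual estimates}\label{s2}
\subsection{Preliminaries}
Norms are Euclidean, arithmetic is exact, and $W(\cdot)$ is the numerical
range. Throughout, $E\subset\mathbb C$ is compact, convex, symmetric about
the real axis and not a point. We call $(A,v)$ \emph{admissible} if
$A\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$ for some $n$, with
$W(-A)\subset E$ and $\|v\|=1$. The Arnoldi process gives
$AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T$ and the approximation
$y_k(t)=V_k\exp(-tH_k)e_1$. Its residual is
\[
r_k(t)=-y_k'(t)-Ay_k(t)=-\beta_k(t)v_{k+1},\qquad
\beta_k(t)=h_{k+1,k}e_k^T\exp(-tH_k)e_1 .
\]
After a breakdown the residual is zero, so in upper bounds we may assume
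that $H_{k+1}=V_{k+1}^TAV_{k+1}$ exists. Then $W(-H_{k+1})\subset E$. We
are interested in
\[
R_k(t)=\sup\{\|r_k(t)\|:\ (A,v)\text{ admissible}\}.
\]

Let $\Psi(w)=cw+c_0+c_1w^{-1}+\cdots$, $c>0$, map $|w|>1$ conformally onto
the complement of $E$. It has real coefficients and is continuous for
$|w|\ge1$, and $\Psi(1)=\max_{\lambda\in E}\Re\lambda$. The Faber
coefficients of $e^{t\lambda}$ on $E$ are
\[
f_j(t)=\frac1{2\pi i}\oint_{|w|=\rho}e^{t\Psi(w)}w^{-j-1}\,dw,\qquad\rho>1.
\]
For $E=W(-A)$ they agree up to sign with those in~\eqref{old}. Put
\[
g(w)=w\Psi'(w),\qquad P(w)=wg'(w)/g(w).
\]
Since $E$ is convex, $\Re P>0$ for $|w|>1$, and the images of the circles
$|w|=\rho>1$ are convex curves~\cite[Chapter~2]{Pom}. Such a curve has the
outer normal $g(w)$ at $\Psi(w)$, whence
\begin{equation}\label{normal}
\Re\frac{\Psi(w)-\lambda}{g(w)}>0,\qquad |w|>1,\quad\lambda\in E.
\end{equation}

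We use the Herglotz theorem in the following form. If a matrix function $Y$
is analytic in $1<|w|\le\infty$, with $Y+Y^*\ge0$ and $Y(\infty)=I$, then
$Y(w)=\int\frac{w+\zeta}{w-\zeta}\,d\Sigma(\zeta)$ for a positive
semidefinite matrix measure $\Sigma$ of total mass $I$ on $|\zeta|=1$.

Finally, define
\[
u(w)=w^k\,h_{k+1,k}\,e_k^T(\Psi(w)I+H_k)^{-1}e_1 .
\]
As $H_k$ is upper Hessenberg, $u$ is analytic in $1<|w|\le\infty$. For
$\rho>1$ and $w=\rho e^{i\theta}$, let
$K(\theta)=\frac1{2\pi}e^{t\Psi(w)}g(w)w^{-k}$. The Cauchy formula for
$\exp(-tH_k)$ and an integration by parts give, respectively,
\begin{equation}\label{K}
\beta_k(t)=\int_{-\pi}^{\pi}K(\theta)u(w)\,d\theta,\qquad
\int_{-\pi}^{\pi}K(\theta)w^{k-j}\,d\theta=\frac jt f_j(t).
\end{equation}

\subsection{A Faber series estimate without the matrix norm}
The positivity expressed by~\eqref{normal} underlies Beckermann's bound for
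Faber polynomials of a matrix~\cite{B05}. We combine it with the principal
pivot transform (see~\cite{Ts}), which is known to preserve positivity of
the Hermitian part.

\begin{lemma}\label{l1}
For each admissible pair there are a probability measure $\mu$ and a complex
measure $\mu_0$ on the unit circle such that
$|\int\psi\,d\mu_0|^2\le\int|\psi|^2d\mu$ for all continuous $\psi$, and
\begin{gather}
u(w)=2\int\frac{w\,\zeta^k}{w-\zeta}\,d\mu_0(\zeta),\qquad |w|>1,\label{urep}\\
\int\frac{\rho^2-1}{|\rho-\zeta|^2}\,d\mu(\zeta)
=\frac1{g(\rho)\,e_{k+1}^T(\Psi(\rho)I+H_{k+1})^{-1}e_{k+1}},
\qquad\rho>1.\label{murep}
\end{gather}
\end{lemma}

\begin{proof}
By~\eqref{normal}, $X(w)=(\Psi(w)I+H_{k+1})/g(w)$ has a positive definite
Hermitian part, and $X(\infty)=I$. Partition $X$ with a leading block
$X_{11}$ of order $k$, which is then invertible, and set
\[
Y=\begin{bmatrix}X_{11}^{-1}&-X_{11}^{-1}X_{12}\\
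X_{21}X_{11}^{-1}&X_{22}-X_{21}X_{11}^{-1}X_{12}\end{bmatrix}.
\]
If $X$ maps $(a,b)$ to $(a',b')$, then $Y$ maps $(a',b)$ to $(a,b')$. The
two quadratic forms have the same real part $\Re(a^*a'+\bar bb')$. Hence
$Y+Y^*\ge0$, and also $Y(\infty)=I$. Let $\Sigma$ be the Herglotz measure of
$Y$, and take $\mu=\Sigma_{k+1,k+1}$, $\mu_0=\Sigma_{k+1,1}$. Since
$\Sigma_{1,1}$ has mass one, the stated inequality is the Cauchy--Schwarz
inequality.

The $(k+1,1)$ entry of $Y$ is $w^{-k}u(w)$, so
\[
w^{-k}u(w)=2\sum_{j\ge1}w^{-j}\int\zeta^j\,d\mu_0 .
\]
The terms with $j<k$ must vanish, and summing the others gives~\eqref{urep}.
The last diagonal entry of $Y$ is $1/(X^{-1})_{k+1,k+1}$. It is real at
$w=\rho$, which gives~\eqref{murep}.
\end{proof}

\begin{theorem}\label{t1}
For every admissible pair, $k\ge1$ and $t>0$,
\begin{equation}\label{new}
\|r_k(t)\|\le\frac2t\sum_{j\ge k}j\,|f_j(t)|.
\end{equation}
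For no $k\ge2$ can the constant $2$ be replaced by a smaller one valid for
all $E$ and $t$.
\end{theorem}

\begin{proof}
By~\eqref{urep}, $u(w)=\sum_{j\ge k}a_jw^{k-j}$ with
$|a_j|=2|\int\zeta^jd\mu_0|\le2$. Substitution into~\eqref{K} yields
$\beta_k(t)=t^{-1}\sum_{j\ge k}a_j\,jf_j(t)$, and~\eqref{new} follows.

Now let $E=[-4,0]$, $v=e_1$, and let $A$ be symmetric tridiagonal of order
$k+1$, with diagonal entries $2$ and off-diagonal entries
$\sqrt2,1,\dots,1,\sqrt2$. Its eigenvalues are $2+2\cos(j\pi/k)$,
$j=0,\dots,k$. As $t\to0$, both sides of~\eqref{new} are asymptotic to
$2t^{k-1}/(k-1)!$.
\end{proof}

\begin{remark}
The proof of~\eqref{new} also works for complex $A$ and $v$, without
symmetry of $E$. The estimate is a priori. Near a breakdown, the first bound
in~\eqref{old}, with the computed $h_{k+1,k}$, may be smaller.
\end{remark}

\subsection{The worst-case residual}
Fix $\rho>1$ and put $z=\Psi(\rho)$. Define
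\begin{equation}\label{Om}
D=\Psi'(\rho)\Bigl(\rho-\frac1\rho\Bigr),\qquad
\Omega=\max\Bigl(z-\lambda_0+a+\frac{b^2}{z-\lambda_0-a}\Bigr).
\end{equation}
The maximum is over all ellipses
$\{\lambda_0+a\cos\phi+ib\sin\phi\}\subset E$ with $\lambda_0\in\mathbb R$
and $a,b\ge0$. It is attained, by compactness.

The radius is chosen by minimizing the usual convergence factor of Faber
series bounds (cf.~\cite{BR09}):
\begin{equation}\label{epsk}
\eps_k(t)=\min_{\rho\ge1}\rho^{-k}e^{t(\Psi(\rho)-\Psi(1))}.
\end{equation}
The function $g$ is positive and increases to infinity on $(1,\infty)$.
Therefore, if $\eps_k(t)<1$, the minimizer is the unique $\rho>1$ with
$tg(\rho)=k$. With this $\rho$, set
\[
\Theta_k(t)=\sqrt{\frac\Omega D}\;\frac kt\,f_k(t).
\]

\begin{theorem}\label{t2}
For every $\eta\in(0,\frac12)$ there is $\eps_0\in(0,1)$, depending on
$\eta$ only, with the following property. Let $E$ be compact, convex,
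symmetric about the real axis and not a point, and let $k\ge1$ and $t>0$
satisfy $\eps_k(t)\le\eps_0$. Then $f_k(t)>0$ and
\[
(\tfrac12-\eta)\,\Theta_k(t)\le R_k(t)\le(2+\eta)\,\Theta_k(t).
\]
The lower bound holds already for matrices of order $k+1$.
\end{theorem}

The number $\rho^{-k}|u(\rho)|$ is the residual norm of the full
orthogonalization method for $(A+zI)x=v$. We first find its largest value up
to a factor of $4$, and then show that it controls the
integral~\eqref{K}.

\begin{lemma}\label{l2}
If $M$ is a real matrix of order at least two with $W(M)\subset z-E$, then
$\|Mx\|^2\le\Omega\,x^TMx$ for all real $x$. Equality holds for some such
$M$ of order two and some $x\ne0$.
\end{lemma}

\begin{proof}
Compressing $M$ to a real plane containing $x$ and $Mx$ changes neither
side and does not enlarge $W(M)$. After an orthogonal change of basis,
\[
M=\begin{bmatrix}s_1&b\\-b&s_2\end{bmatrix},\qquad 0<s_1\le s_2 .
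\]
Then $W(M)$ is the filled ellipse with horizontal axis $[s_1,s_2]$ and
vertical semiaxis $|b|$. The symmetric part of $M^{-1}$ is
$\operatorname{diag}(s_2,s_1)/(s_1s_2+b^2)$. Writing $y=Mx$, we find
\[
\max_{x\ne0}\frac{\|Mx\|^2}{x^TMx}=\max_{y\ne0}\frac{\|y\|^2}{y^TM^{-1}y}
=s_2+\frac{b^2}{s_1}.
\]
This is the expression in~\eqref{Om}, with $s_1=z-\lambda_0-a$ and
$s_2=z-\lambda_0+a$. Every ellipse in~\eqref{Om} arises in this way.
\end{proof}

\begin{proposition}\label{p1}
Let $k\ge1$, $\rho>1$ and $U=2\sqrt{\Omega/D}$. For every admissible pair,
\begin{equation}\label{ubound}
|u(\rho)|\le U,\qquad
|u(\rho e^{i\theta})-u(\rho)|\le U\,\frac{|\theta|}{\rho-1}.
\end{equation}
For some admissible pair of order $k+1$ we have $|u(\rho)|\ge U/4$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l2} to $M=zI+H_{k+1}$ and $x=M^{-1}e_{k+1}$. It gives
$e_{k+1}^TM^{-1}e_{k+1}\ge1/\Omega$, so by~\eqref{murep}
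\[
\int\frac{\rho^2}{|\rho-\zeta|^2}\,d\mu
\le\frac{\rho^2\,\Omega}{(\rho^2-1)g(\rho)}=\frac\Omega D .
\]
For $w=\rho e^{i\theta}$ and $|\zeta|=1$,
\[
\Bigl|\frac w{w-\zeta}-\frac\rho{\rho-\zeta}\Bigr|
=\frac{|w-\rho|}{|w-\zeta|\,|\rho-\zeta|}
\le\frac{|\theta|}{\rho-1}\cdot\frac\rho{|\rho-\zeta|}.
\]
Both inequalities~\eqref{ubound} now follow from Lemma~\ref{l1}.

For the lower bound we join an extremal $2\times2$ matrix to a normal
operator. By Lemma~\ref{l2}, choose real $M_0$ and $x_0$ of order two with
$W(M_0)\subset z-E$, $x_0^TM_0x_0=1$ and $\|M_0x_0\|^2=\Omega$. On the unit
circle define
\[
d\omega=\frac{\rho^2-1}{|\rho-\zeta|^2}\,\frac{|d\zeta|}{2\pi},\qquad
dm=\frac{d\omega}{|z-\Psi(\zeta)|}.
\]
On $\mathbb C^2\oplus L^2(m)$, let $M$ be the direct sum of $M_0$ and
multiplication by $z-\Psi$, and let $x=(x_0,1)$. Then $W(M)\subset z-E$ by
convexity. All inner products $\langle M^ix,M^jx\rangle$ are real, by
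symmetry under conjugation. The vectors $x,Mx,\dots,M^kx$ are linearly
independent, since $\Psi$ takes infinitely many values on the circle.
Moreover,
\begin{equation}\label{angle}
\|Mx\|^2\ge\Omega,\qquad 0<\langle Mx,x\rangle\le1+\int|z-\Psi|\,dm=2 .
\end{equation}

Next we use the outer function argument familiar from Szeg\H{o}'s extremal
problem. The function
\[
\Xi(w)=\frac{\Psi(w)-z}{w-\rho}\Bigl(\rho-\frac1w\Bigr)
\]
is analytic in $1<|w|\le\infty$, and is continuous and nonzero up to the
boundary. It satisfies $\Xi(\rho)=D$ and $|\Xi|=|z-\Psi|$ on $|w|=1$. If
$q$ is a polynomial of degree at most $k$ with $q(0)=1$, Poisson's formula
gives
\begin{equation}\label{szego}
\|q(M)x\|^2\ge\int|q(z-\Psi)|^2dm
\ge\Bigl|\int\frac{q(z-\Psi(\zeta))^2}{\zeta^{2k}\,\Xi(\zeta)}\,d\omega\Bigr|
=\frac1{\rho^{2k}D}.
\end{equation}

Orthonormalize $Mx,M^2x,\dots,M^kx,x$, in this order. In the resulting
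basis, the compression $\widehat M$ of $M$ is a real upper Hessenberg matrix
of order $k+1$ with $W(\widehat M)\subset z-E$. In particular, it is
invertible. The coordinate vector $\hat x$ of $x$ satisfies
\[
\widehat M\hat x=\|Mx\|e_1,\qquad
\hat x_1=\frac{\langle Mx,x\rangle}{\|Mx\|},\qquad
\hat x_{k+1}=\min_q\|q(M)x\|,
\]
with $q$ as above. By~\eqref{angle} and~\eqref{szego},
\begin{equation}\label{ratio}
\frac{(\widehat M^{-1})_{k+1,1}}{(\widehat M^{-1})_{1,1}}
=\frac{\hat x_{k+1}}{\hat x_1}\ge\frac12\,\rho^{-k}\sqrt{\frac\Omega D}.
\end{equation}
The corner entry in the numerator is a multiple of the product of the
subdiagonal entries of $\widehat M$, so none of these vanishes.

Let $J$ be the order-reversing permutation, and take
$A=J\widehat M^TJ-zI$, $v=e_1$. This pair is admissible, and $A$ is an
unreduced upper Hessenberg matrix. Thus $H_{k+1}=A$ up to a diagonal
similarity with entries $\pm1$. By block inversion,
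\[
\rho^{-k}|u(\rho)|
=\left|\frac{((zI+A)^{-1})_{k+1,1}}{((zI+A)^{-1})_{k+1,k+1}}\right|,
\]
and this is the ratio in~\eqref{ratio}.
\end{proof}

It remains to carry out a saddle point estimate uniformly in $E$.

\begin{lemma}\label{l3}
For every $\eta>0$ there are $\eps_0\in(0,1)$ and $C_\eta$, depending on
$\eta$ only, such that the following holds. If $\eps_k(t)\le\eps_0$ and
$tg(\rho)=k$, then $\kappa=kf_k(t)/t$ is positive and
\begin{equation}\label{moments}
\int_{-\pi}^{\pi}|K|\,d\theta\le C_\eta\kappa,\qquad
\int_{-\pi}^{\pi}|\theta|\,|K|\,d\theta\le\eta\,(\rho-1)\,\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Recall from~\eqref{K} that $\int K\,d\theta=\kappa$. We write
\[
w=\rho e^{i\theta},\quad \sigma=1-1/\rho,\quad \chi=1+|\theta|/\sigma,\quad
p=P(\rho),\quad N=kp\sigma^2 .
\]

\emph{Step 1: distortion.} Since $P(w)=1+O(w^{-2})$ at infinity, the
Herglotz measure $\nu$ of $P$ is a probability measure with
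$\int\zeta\,d\nu=0$. It is invariant under conjugation. Integrating
$P=wg'/g$, we get
\begin{equation}\label{grep}
g(w)=cw\exp\Bigl(2\int\log(1-\zeta/w)\,d\nu\Bigr),\qquad
\Re P(w)=\int\frac{\rho^2-1}{|w-\zeta|^2}\,d\nu .
\end{equation}
Both $|w-\zeta|$ and $|\rho-\zeta|$ are at least $\rho-1$, and they differ
by at most $\rho|\theta|$. Their ratio therefore lies in $[1/\chi,\chi]$, so
\[
|g(w)|\le g(\rho)\chi^2,\qquad p\chi^{-2}\le\Re P(w)\le p\chi^2,\qquad
|wP'(w)|\le\int\frac{2\rho\,d\nu}{|w-\zeta|^2}\le\frac{p\chi^2}\sigma .
\]
Integration in $\theta$ gives $|P(w)|\le p\chi^3$. Also
$p\le(\rho+1)/(\rho-1)\le2/\sigma$.

Put $S(\theta)=t\Psi(w)-tz-ik\theta$. Then $S(0)=S'(0)=0$, $S''(0)=-kp$ and
$S'''=-itg\,(P^2+wP')$, while $dg/d\theta=igP$. Consequently
\begin{equation}\label{taylor}
\Bigl|S(\theta)+\frac{kp\theta^2}2\Bigr|
\le\frac{kp\,\chi^8|\theta|^3}{2\sigma},\qquad
\Bigl|\frac{g(w)}{g(\rho)}-1\Bigr|\le\frac{2\chi^5|\theta|}\sigma .
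\end{equation}

\emph{Step 2: decay.} The angle $\alpha(\theta)=\arg g(w)$ has derivative
$\Re P(w)$ and increases from $0$ to $\pi$ on $[0,\pi]$. Hence
$\alpha\ge p\theta/\chi$ there, and $-\Re S'=t|g(w)|\sin\alpha\ge0$.

Let $0<\theta\le\pi/3$. Pairing $\zeta$ with $\bar\zeta$
in~\eqref{grep}, we obtain
\[
\alpha=\int\arg(w+w^{-1}-2\Re\zeta)\,d\nu .
\]
The integrand lies in $(0,\pi)$, and is at most $\pi/2$ when
$\Re\zeta\le\frac12$. Markov's inequality for $1+\Re\zeta$ gives
$\nu\{\Re\zeta>\frac12\}\le\frac23$. Thus $\alpha\le5\pi/6$, and so
$\sin\alpha\ge\alpha/6$.

Further, for $\zeta=e^{i\phi}$ with $0\le\phi\le\pi$,
\[
|w-\bar\zeta|^2=(\rho-1)^2+4\rho\sin^2\frac{\theta+\phi}2
\ge\frac34|\rho-\zeta|^2 .
\]
Therefore $|w-\zeta|\,|w-\bar\zeta|\ge|\rho-\zeta|^2/(2\chi)$, and the same
pairing gives $|g(w)|\ge g(\rho)/(2\chi)$. Altogether,
\[
-\Re S'(\theta)\ge\frac{kp\,\theta}{12\chi^2}
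\ge\frac{kp\,\theta}{24(1+\theta^2/\sigma^2)},\qquad 0<\theta\le\pi/3 .
\]
Integrate over $[0,|\theta|/3]$ and use that $\Re S$ is even and decreases
on $[0,\pi]$. The result is
\begin{equation}\label{decay}
|e^{S(\theta)}|\le\Bigl(1+\frac{\theta^2}{9\sigma^2}\Bigr)^{-N/48},
\qquad|\theta|\le\pi .
\end{equation}

\emph{Step 3: large $N$.} Let $N\ge480$ and $\xi=\sqrt{kp}\,\theta$. Then
$\theta/\sigma=\xi/\sqrt N$ and $\chi\le1+|\xi|$. The function
$N\ln(1+a/N)$ increases in $N$ for $a>0$. Hence, by~\eqref{decay}, $|e^S|$
is at most $B(\xi)=(1+\xi^2/4320)^{-10}$, and so is $e^{-\xi^2/2}$.
Using~\eqref{taylor} and $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, we get
\[
\Bigl|e^{S}\frac{g(w)}{g(\rho)}-e^{-\xi^2/2}\Bigr|
\le\frac3{\sqrt N}(1+|\xi|)^{11}B(\xi).
\]
The right-hand side is integrable on $\mathbb R$, and the range of $\xi$
contains $[-\sqrt N,\sqrt N]$. With
$L=g(\rho)e^{tz}\rho^{-k}/(2\pi\sqrt{kp})$ we have
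$K\,d\theta=L\,e^S(g(w)/g(\rho))\,d\xi$. It follows that
\[
\kappa=L\bigl(\sqrt{2\pi}+O(N^{-1/2})\bigr),\qquad
\int|K|\,d\theta=O(L),\qquad
\int|\theta||K|\,d\theta=O(L\sigma N^{-1/2}),
\]
with absolute constants. As $\sigma\le\rho-1$, the assertions hold whenever
$N\ge N_0$, where $N_0$ depends on $\eta$ only.

\emph{Step 4: $N<N_0$.} By~\eqref{grep},
$\frac{s-1}{s+1}P(s)=\int(s-1)^2|s-\zeta|^{-2}d\nu$ is nondecreasing for
$s>1$. If $\rho\le2$, integration by parts and $\ln s\le s-1$ give
\[
\ln\frac1{\eps_k(t)}=\int_1^\rho(k-tg(s))\frac{ds}s
=\int_1^\rho tg(s)P(s)\frac{\ln s}s\,ds
\le2kp\,\frac{(\rho-1)^2}{\rho+1}\le3N .
\]
Taking $\eps_0\le e^{-3N_0}$ thus forces $\rho>2$. Then $p\ge\frac13$ and
$\sigma\ge\frac12$, so $k\le12N<12N_0$. Since $\rho^{-k}\le\eps_k(t)$, we
can make $\rho$ as large as we wish by decreasing $\eps_0$.

The area theorem gives $|c_j|\le c$ for $j\ge1$. Hence
$\Psi(w)=cw+c_0+O(c/\rho)$, $g(w)=cw+O(c/\rho)$ and
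$tc\rho=k(1+O(\rho^{-2}))$. With constants depending only on $N_0$,
\[
K(\theta)=\frac{k\,e^{tc_0}\rho^{-k}}{2\pi t}
\Bigl(\exp\bigl(ke^{i\theta}-i(k-1)\theta\bigr)+O(\rho^{-2})\Bigr).
\]
The exponential has modulus at most $e^k$ and mean value
$k^{k-1}/(k-1)!\ge1$. For large $\rho$ this gives $\kappa>0$ and the first
inequality in~\eqref{moments}. The second follows once
$\eta(\rho-1)\ge\pi C_\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For any $\rho>1$ put $\kappa=kf_k(t)/t$ and
$\iota=(\rho-1)^{-1}\int_{-\pi}^\pi|\theta||K|\,d\theta$.
By~\eqref{K} and~\eqref{ubound}, every admissible pair satisfies
$|\beta_k(t)-u(\rho)\kappa|\le U\iota$. Proposition~\ref{p1} now gives
\begin{equation}\label{twosided}
\sqrt{\frac\Omega D}\,\Bigl(\frac{|\kappa|}2-2\iota\Bigr)\le R_k(t)
\le2\sqrt{\frac\Omega D}\,\bigl(|\kappa|+\iota\bigr),
\end{equation}
where the lower bound comes from a pair of order $k+1$. Choose $\rho$ with
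$tg(\rho)=k$ and apply Lemma~\ref{l3} with $\eta/2$ in place of $\eta$.
\end{proof}

\begin{remark}
We have not computed $\eps_0$, and the value obtainable from this proof is
very small. However, \eqref{twosided} holds for all $k\ge1$, $t>0$ and
$\rho>1$. For a given $E$, both $\kappa$ and $\iota$ are one-dimensional
integrals.
\end{remark}

\subsection{Application to RT restarting}
An RT cycle~\cite{BK} performs $k$ Arnoldi steps, finds the largest $\delta$
within the remaining time interval such that $\|r_k(s)\|\le\tol$ on
$[0,\delta]$, and restarts from $y_k(\delta)$. We assume that this absolute
tolerance is checked on the whole of $[0,\delta]$. We also take $k\ge2$, so
that $r_k(0)=0$.

\begin{corollary}
Let $E$ lie in the closed left half-plane, let $\eta$ and $\eps_0$ be as in
Theorem~\ref{t2}, and let $\tau>0$ satisfy $\eps_k(\tau)\le\eps_0$. Put
$\overline\Theta=\sup_{0<s\le\tau}\Theta_k(s)$.
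If $\tol\ge(2+\eta)\overline\Theta$, then for every admissible pair each
cycle, except possibly the last, advances by at least $\tau$.
If $\tol<(\frac12-\eta)\overline\Theta$, then for some admissible pair the
first cycle advances by less than $\tau$.
\end{corollary}

\begin{proof}
The factor $\eps_k(s)$ is nondecreasing in $s$, so Theorem~\ref{t2} applies
on $(0,\tau]$. Since $\|\exp(-sH_k)\|\le1$, all restart vectors have norm at
most one. The two claims follow from the upper and the lower bound,
respectively.
\end{proof}

\section{Examples}\label{s3}
In this section $\rho$ solves $tg(\rho)=k$, and Theorem~\ref{t2} is used
with a fixed $\eta$, say $\eta=\frac14$.

\subsection{Symmetric matrices}
For $E=[-\Lambda,0]$ we have $f_j(t)=e^{-t\Lambda/2}I_j(t\Lambda/2)>0$,
where $I_j$ is the modified Bessel function. Since
$jf_j/t=\frac\Lambda4(f_{j-1}-f_{j+1})$, the sum in~\eqref{new} telescopes:
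\begin{equation}\label{sym}
\|r_k(t)\|\le\frac\Lambda2\bigl(f_{k-1}(t)+f_k(t)\bigr).
\end{equation}
Also $\Omega=z+\Lambda$ and $\sqrt{\Omega/D}=\rho/(\rho-1)$. Letting
$t\to0$ in the example from the proof of Theorem~\ref{t1}, we see that the
constant $2$ in Theorem~\ref{t2} cannot be lowered.

Now let $t\Lambda\to\infty$ and $k/\sqrt{t\Lambda}\to x>0$. Then
$\eps_k(t)\to e^{-x^2}$ and $\rho-1\sim2k/(t\Lambda)$. The standard Gaussian
asymptotics of $I_j$ give $f_k\sim(\pi t\Lambda)^{-1/2}e^{-x^2}$ and
$\sum_{j\ge k}f_j\to\frac12\operatorname{erfc}x$. For $\|A\|=\Lambda$, the
right-hand sides of~\eqref{old} and~\eqref{sym} are therefore asymptotic to
\[
\Lambda\operatorname{erfc}x\qquad\text{and}\qquad
\sqrt{\frac\Lambda{\pi t}}\;e^{-x^2},
\]
respectively. The latter is asymptotic to $2\Theta_k(t)$, so it has the
correct order for every fixed, sufficiently large $x$. Meanwhile, the error
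bound of~\cite{BR09} tends to $2\operatorname{erfc}x$. Thus, for such $x$,
the worst-case value of $t\|r_k(t)\|$ exceeds the worst-case error by a
factor of order at least $\sqrt{t\Lambda}$. This limits the similarity
between residual and error suggested in \cite[Remark~2]{BK} and
\cite[Remark~1]{BKT}.

The residual of the Arnoldi approximation to $\int_0^t\exp(-sA)v\,ds$,
studied in~\cite{BKT}, is $\int_0^tr_k(s)\,ds$. Integrating~\eqref{sym} with
the help of $f_j'=\frac\Lambda4(f_{j-1}-2f_j+f_{j+1})$, we bound its norm by
\[
2\sum_{j\ge k}(2j-2k+1)f_j(t),
\]
in place of $4\sum_{j\ge k}(j-k+2)(j-k+1)f_j(t)$ in
\cite[Proposition~4.3]{BKT}.

\subsection{Ellipses}
Let $\Psi(w)=cw+c_0+c_1/w$ with $|c_1|\le c$. This covers discs and the
skew-symmetric case. The maximum in~\eqref{Om} is attained by the boundary
of $E$. With $d=z-\Psi(1)$, a direct calculation gives
\[
\Omega=d+2(c+c_1)+\frac{(c-c_1)^2}d=\frac{g(\rho)^2}d,\qquad d\le D .
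\]
Hence $\sqrt{\Omega/D}\ge g(\rho)/D\ge\frac12\rho/(\rho-1)$. On the other
hand, if $\eps_k(t)\le\eps_0$, then~\eqref{K} and~\eqref{moments} bound the
right-hand side of~\eqref{new} by $2C_\eta\kappa\rho/(\rho-1)$. In this
regime Theorem~\ref{t1} is therefore sharp up to an absolute constant for
all these ellipses.

\subsection{Sectorial matrices}
Suppose that $E\cap\mathbb R=[-\Lambda,0]$ and $|\Im\lambda|\le-T\Re\lambda$
on $E$. Every ellipse in~\eqref{Om} then has
$b^2\le T^2(\lambda_0^2-a^2)$, so
\[
z+\Lambda\le\Omega\le z+(1+T^2)\Lambda .
\]
For instance, let $E$ be a fixed triangle with angle $\gamma\pi$ at the
origin, $0<\gamma<1$. By the Schwarz--Christoffel formula, $D$ is of order
$(\rho-1)^{2-\gamma}$ as $\rho\to1$. For $\eps_k(t)\le\eps_0$ and $\rho$
near $1$, the worst-case residual is thus of order
$(\rho-1)^{\gamma/2-1}\kappa$. By~\eqref{K} and~\eqref{moments}, the
right-hand side of~\eqref{new} is at least
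\[
2\Bigl|\int_{-\pi}^{\pi} K(\theta)\frac w{w-1}\,d\theta\Bigr|
\ge2(1-\eta)\frac{\rho\,\kappa}{\rho-1}.
\]
At such a corner, Theorem~\ref{t2} gains a further unbounded factor over
Theorem~\ref{t1}.

\section{Conclusions and outlook}\label{s4}
For real matrices with a given convex, conjugation-symmetric enclosure of
the numerical range, we have obtained a residual estimate free of $\|A\|$
for all $k$ and $t$. Once $\eps_k(t)$ is sufficiently small, we have also
determined the worst-case residual up to a factor close to $4$. The exact
constant between $\frac12$ and $2$, which may depend on $E$, $k$ and $t$,
is not found here. Before convergence sets in, the lower bound
in~\eqref{twosided} may be trivial. It would be interesting to close these
gaps and to treat the shift-and-invert method in the same way.

\end{document}
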